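\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\ind}{\operatorname{ind}}
\newcommand{\Sq}{\operatorname{Sq}}

\title{Latent Lyapunov Functions: Linear Memory Bounds\\ for Two Classes of Controllable Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Architectures such as PolarNet fix the shape of a learned Lyapunov function. They leave open how many variables it must depend on, since a controller with hidden states can succeed where every memoryless controller fails. For local stabilization, we determine the worst-case number of hidden states, up to a constant factor, in two classes of systems with $m$ states. First, if a smooth control-affine system with bracket-generating inputs has a smooth control Lyapunov function with some number of hidden states, then $m+5$ suffice. The associated feedback may be unbounded near the equilibrium. Second, if arbitrarily small inputs produce velocities that positively span the state space at the equilibrium, and a continuous dynamic stabilizer exists, then one with $m+4$ hidden states exists. Linear growth is unavoidable in both classes. In particular, for every $P=2^k-1\ge3$ we construct a polynomial bracket-generating system, with three inputs and $2P+11$ states, that continuous time-invariant feedback stabilizes with $P$ hidden states and not with fewer. The upper bounds come from a switching construction that costs a single state. The lower bounds come from Steenrod squares on iterated loop spaces.
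\end{abstract}

\section{Introduction}

Neural Lyapunov control trains a controller together with a function that certifies it \cite{NLC}. Zhong, Cheng, Ye and Zhou \cite{PolarNet} observed that training can stop at a closed loop with spurious equilibria. They proposed PolarNet, whose output has exactly one critical point for all parameter values. Behind this proposal lies a broader question: which architectures contain a certified controller whenever one exists? An architecture fixes the number of variables of the Lyapunov function as well as its shape. Coron and Praly \cite{CP} showed that this number matters. Some systems have no continuous static stabilizer but become stabilizable when the controller has an internal state, and the Lyapunov function must then depend on that state too.

However, their result does not say how many hidden states to provide. Linear systems with full state measurement need none. The necessary conditions of Brockett \cite{Brockett} and Coron \cite{Coron90} give no count, because they apply to controllers of every order at once. To our knowledge, it was not known whether a fixed number of hidden states always suffices, or how the required number grows with the dimension $m$ of the system.

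We answer the first question in the negative, and we settle the second up to a constant factor for two classes. These are the bracket-generating control-affine systems and the first-order controllable systems of Definition~\ref{def:classes}. All upper bounds are local.
\begin{itemize}
\item No fixed number suffices, even for polynomial bracket-generating systems with three inputs. If more inputs are allowed, every nonnegative integer is the least order of a continuous stabilizer of some such system (Theorem~\ref{thm:lower}).
\item In both classes, almost all the memory is spent on removing spurious equilibria. Suppose a closed loop has none and has the correct index. Then one more state gives a continuous stabilizer in the first-order controllable class, and two more give a smooth control Lyapunov function in the bracket-generating class (Theorem~\ref{thm:upper}).
\item Whenever these objects exist, $m+4$ and $m+5$ hidden states respectively suffice. For every $m\ge17$, both classes contain systems that need more than $(m-13)/4$ (Corollary~\ref{cor:linear}).
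\end{itemize}

\section{Preliminary}

\subsection{Problem formulation}

Consider the system
\begin{equation}\label{eq:sys}
\dot x=f(x,u),\qquad x\in\R^m,\quad u\in\R^n,
\end{equation}
with $f$ continuous and $f(0,0)=0$. Unless stated otherwise, all objects need only be defined near the origin. We write $|\cdot|$ for the Euclidean norm.

\begin{definition}\label{def:order}
A \emph{controller of order $p$} is a pair of continuous maps $u(z)\in\R^n$ and $v(z)\in\R^p$ of $z=(x,y)\in\R^m\times\R^p$, vanishing at $z=0$. Its closed loop is
\[
\dot z=F(z)=\bigl(f(x,u(z)),\,v(z)\bigr).
\]
It is a \emph{stabilizer} if the origin is Lyapunov stable and locally attractive for all solutions of the closed loop.

A \emph{certificate of order $p$} is a smooth positive definite function $V(x,y)$ such that, for each small $z\ne0$, some $(u,v)\in\R^{n+p}$ satisfies $\langle\nabla V(z),(f(x,u),v)\rangle<0$.
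\end{definition}

Thus a certificate is a control Lyapunov function for \eqref{eq:sys} extended by $p$ integrators $\dot y=v$. On a small sublevel set it is a single pole function in the sense of \cite{PolarNet}. The \emph{index} $\ind F$ of a vector field with no zero on a punctured neighbourhood of the origin is the degree of $F/|F|$ on a small sphere.

\begin{definition}
A controller of order $p$ is a \emph{candidate} if $F$ has no zero on a punctured neighbourhood of the origin and $\ind F=(-1)^{m+p}$. A \emph{punctured candidate} satisfies the same two conditions, but $u$ and $v$ need only be defined and continuous for $z\ne0$.
\end{definition}

We use three classical facts.
\begin{enumerate}
\item[(F1)] An asymptotically stable equilibrium of a continuous vector field has a smooth strict Lyapunov function \cite{Kurzweil}.
\item[(F2)] If $V$ is smooth and positive definite near $0\in\R^N$, and $F$ is continuous with $\langle\nabla V,F\rangle<0$ off the origin, then $\ind F=\ind(-\nabla V)=(-1)^N$ \cite[\S52]{KZ}.
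\item[(F3)] If $f$ is affine in $u$, the pair $(u,v)$ in the definition of a certificate can be chosen continuously in $z\neq0$ \cite{Artstein}.
\end{enumerate}
Hence every stabilizer is a candidate and has a certificate of the same order. For a control-affine system, every certificate gives a punctured candidate of the same order.

\begin{definition}\label{def:classes}
System \eqref{eq:sys} is \emph{first-order controllable} if $0$ is an interior point of $\conv\{f(0,u):|u|\le\epsilon\}$ for every $\epsilon>0$. It is \emph{bracket-generating} if $f=f_0+\sum_{i=1}^n u_if_i$ with smooth vector fields $f_0,\dots,f_n$, and the input fields $f_1,\dots,f_n$ together with their iterated Lie brackets span $\R^m$ at the origin.
\end{definition}

\subsection{Limitation of existing methods}

PolarNet enforces $\nabla V\ne0$ away from the origin, and it is trained with the risk $\frac1N\sum_i\max(0,\dot V(x_i))$ or a variant of it \cite{PolarNet}. A certificate must satisfy a stronger nonvanishing condition. Suppose the system is control-affine and $f_0(x)=0$. Then the derivatives of $V$ along the input fields and the hidden coordinates cannot all vanish at $(x,y)\ne0$.

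These derivatives therefore map the set of such points to the sphere $S^{n+p-1}$. Adding a hidden state suspends both the source and the target of this map. A map with the required degree may exist only after many suspensions. In that case no choice of network for $V$, and no amount of training, can succeed with too few hidden states. Section~\ref{sec:hard} shows that this happens.

\section{Method}

\subsection{Controller architecture design}

We start from a feedback that may use convex combinations of velocities, and realize it by an ordinary controller. A \emph{budget} is a continuous function $\beta(z)\ge0$ with $\beta(0)=0$. A \emph{relaxed loop} with budget $\beta$ is a continuous vector field $(g(z),v(z))$ that vanishes at the origin and satisfies
\[
g(z)\in K_\beta(z):=\conv\{f(x,u):|u|\le\beta(z)\}.
\]
A \emph{reference loop} is a relaxed loop of the form $(g(x),-y)$ such that $\langle\nabla V,g\rangle<0$ for $x\ne0$, for some $C^1$ positive definite $V(x)$. By a partition of unity, one exists whenever \eqref{eq:sys} has a control Lyapunov function with the small control property.

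\begin{definition}\label{def:adm}
A controller is \emph{admissible} if there is a homotopy of relaxed loops $F_s=(g_s,v_s)$, $s\in[0,1]$, on a closed ball $B$ about the origin and with a common budget, such that $F_0$ is a reference loop, $F_1$ is the closed loop of the controller, and $F_s(z)\ne0$ for all $s$ and all $z\ne0$.
\end{definition}

An admissible controller can be unstable, since only equilibria are excluded along the homotopy. To repair it we switch between constant inputs across thin walls. The following lemma says that this is harmless when all velocities lie in a common open half-space.

\begin{lemma}[Thin walls]\label{lem:walls}
Let $\Omega\subset\R^N$ be open and let $C$ be closed in $\Omega$. Let $X:\Omega\times\R^n\to\R^N$, $u_0:\Omega\to\R^n$ and $b,\varepsilon:\Omega\to(0,\infty)$ be continuous. For each $\zeta\in C$, fix an open neighbourhood $O_\zeta\subset\Omega$, an input $u_\zeta$ with $|u_\zeta-u_0(\zeta)|<b(\zeta)$, and a linear form $\alpha_\zeta$ such that
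\[
\alpha_\zeta(X(\zeta,u))>0\quad\text{whenever }|u-u_0(\zeta)|\le b(\zeta).
\]
Then there are a continuous $u^*:\Omega\to\R^n$ with $|u^*-u_0|<b$, a set $W$ closed in $\Omega$, and a smooth $E:\Omega\to\R$ with the following properties. Here $\dot E=dE(X(\cdot,u^*))$.
\begin{enumerate}
\item[i)] Outside $\bigcup O_\zeta$ we have $u^*=u_0$ and $E=0$. If $u_0$ is locally Lipschitz, so is $u^*$.
\item[ii)] A point outside $W$ either lies in some $O_\zeta$ and has $u^*\equiv u_\zeta$ near it, or lies outside $C$ and has $u^*=u_0$.
\item[iii)] $|E|<\varepsilon$ and $\dot E<\varepsilon$ on $\Omega$, and $\dot E<-1/\varepsilon$ on $W$.
\end{enumerate}
\end{lemma}
\begin{proof}
We cover $C$ by thin lenses whose faces every velocity crosses in the same direction. The input is interpolated only near the faces, and $E$ drops steeply across each face. The details are in Appendix~\ref{app:walls}.
\end{proof}

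The velocities of \eqref{eq:sys} need not lie in a half-space. One additional state is enough to put them in one.

\begin{theorem}\label{thm:one}
If \eqref{eq:sys} has an admissible controller of order $p$, then it has a stabilizer of order $p+1$.
\end{theorem}
\begin{proof}
Let $u_0(z)$ be the input of the given controller, and take $F_s$, $B$ and $\beta$ from Definition~\ref{def:adm}. Enlarge $\beta$ so that $\beta\ge|u_0|$ and $\beta>0$ off the origin. Let $V$ be the function attached to the reference loop and put $U(z)=V(x)+|y|^2$. Then $\langle\nabla U,F_0\rangle<0$ for $z\ne0$.

\emph{Step 1: make the homotopy parameter a state.}
Near a given $z\neq0$, the quantity $\langle\nabla U,F_s\rangle$ is bounded, and it is negative for small $s$. A partition of unity thus gives a continuous $\kappa:B\setminus\{0\}\to(0,\infty)$ with
\[
\langle\nabla U,F_s\rangle<\kappa s^2\qquad\text{for all }s\in[0,1].
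\]
Let $\mu(z)=\min_s|F_s(z)|$. It is positive for $z\ne0$ and tends to $0$ with $z$. The minimum of $\mu/(U+\kappa)$ over $\{z\in B:U\ge t\}$ is positive and nondecreasing in $t>0$. Choose a $C^1$ function $e$ with $e(0)=e'(0)=0$ whose derivative $e'(t)$ is nondecreasing and, for $t>0$, positive and smaller than this minimum. Since $e(t)\le te'(t)$,
\begin{equation}\label{eq:flat}
e(U)+e'(U)\kappa<\mu\qquad\text{on }B\setminus\{0\}.
\end{equation}
Add a scalar state $\eta$. On $\Omega=(\operatorname{int}B\setminus\{0\})\times\R$, let $\sigma$ be $\eta/e(U)$ clipped to $[-1,1]$, and set
\[
G=(g,v)=F_{|\sigma|}(z),\qquad a=-\eta-e'(U)\kappa\sigma,\qquad L=\tfrac12\bigl(e(U)^2+\eta^2\bigr).
\]
Because $\eta\sigma\ge e(U)\sigma^2$, we have
\[
-\varepsilon_0:=dL(G,a)\le e(U)e'(U)\bigl(\langle\nabla U,G\rangle-\kappa\sigma^2\bigr)-\eta^2<0 .
\]

\emph{Step 2: put all velocities in a half-space.}
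For $\zeta=(z,\eta)\in\Omega$, define
\begin{equation}\label{eq:arch}
X(\zeta,u)=\Bigl(f(x,u),\ v,\ a+\frac{\mu}{|G|^2}\langle g,\,g-f(x,u)\rangle\Bigr),
\qquad
\alpha_\zeta=\frac{\mu}{|G|^2}\langle G,dz\rangle+d\eta .
\end{equation}
A direct computation gives $\alpha_\zeta(X(\zeta,u))=\mu+a$ for every $u$. By \eqref{eq:flat}, this is positive on $C=\{\zeta\in\Omega:|\eta|\le e(U)\}$.

The vector $X(\zeta,u)$ is an affine function of $f(x,u)$, and this function takes the value $(G,a)$ at $g$. Since $g\in K_\beta(z)$, some $u_\zeta$ with $|u_\zeta|\le\beta(z)$ satisfies $dL(X(\zeta,u_\zeta))\le-\varepsilon_0(\zeta)$. For $\zeta\in C$, choose a neighbourhood $O_\zeta\subset\{|\eta|<2e(U)\}$ on which $dL(X(\cdot,u_\zeta))<-\varepsilon_0/2$. Outside $C$ we have $|\sigma|=1$, so $X(\zeta,u_0(z))=(G,a)$ there.

\emph{Step 3: switch.}
Apply Lemma~\ref{lem:walls} with $b=3\beta$ and a continuous $\varepsilon>0$ satisfying
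\[
\varepsilon<\tfrac12\min(\varepsilon_0,L),\qquad 1/\varepsilon>\max_{|u|\le4\beta}dL(X(\cdot,u)).
\]
Along $X(\cdot,u^*)$, the function $L+E$ has negative derivative. Outside $W$ this holds because $\dot L<-\varepsilon_0/2$ and $\dot E<\varepsilon$. On $W$ it holds because $\dot L<1/\varepsilon$ and $\dot E<-1/\varepsilon$.

Finally we extend to $z=0$ by $u^*=0$, $X=(0,0,-\eta)$ and $E=0$. We have $|u^*|\le4\beta$ and $|a+\eta|\le\mu$. The correction to $a$ in \eqref{eq:arch} is at most $|g-f(x,u^*)|$ in absolute value, since $\mu\le|G|$. All these bounds, and $v$, tend to $0$ with $z$, uniformly in $\eta$. So the extension is a controller of order $p+1$. Near a point $(0,\eta)$ with $\eta\ne0$ the function $E$ vanishes, and at that point $\dot L=-\eta^2$. Thus $L+E$ lies between $L/2$ and $3L/2$, and off the origin it is $C^1$ with negative derivative. The origin is asymptotically stable.
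\end{proof}

\subsection{Theoretical guarantee}

Admissibility is a condition on homotopy classes, so general position can reduce the order.

\begin{theorem}\label{thm:compress}
If \eqref{eq:sys} has an admissible controller, then it has one of order at most $m+3$.
\end{theorem}
\begin{proof}
Equilibria can occur only where $v_s=0$. Generically this set is a manifold of dimension $m+1$, whatever the order. We project it injectively into a space with $m+3$ hidden coordinates and rebuild $v_s$ around the image. The details are in Appendix~\ref{app:compress}.
\end{proof}

\begin{theorem}\label{thm:upper}\leavevmode
\begin{enumerate}
\item[i)] If a first-order controllable system has a candidate of order $p$, then it has a stabilizer of order at most $\min(p+1,\,m+4)$.
\item[ii)] If a bracket-generating system has a punctured candidate of order $p$, then it has a certificate of order at most $\min(p+2,\,m+5)$.
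\end{enumerate}
\end{theorem}
\begin{proof}
\emph{i)} By Theorems~\ref{thm:one} and~\ref{thm:compress}, it suffices to show that every candidate is admissible.

For each $j$, there are finitely many inputs of norm at most $1/j$ whose velocities at $x=0$ have $0$ in the interior of their convex hull. For all sufficiently small $x$, the hull of the corresponding velocities contains a fixed ball about $0$. Hence there are a budget $\beta$ and a continuous $c(z)$, with $0<c(z)\le|z|$ for $z\ne0$, such that $K_\beta(z)$ contains the ball of radius $c(z)$. Enlarge $\beta(z)$ to dominate $\beta(x,0)$ and the norm of the candidate's input. Then $F_0=(-c(x,0)\,x/|x|,\,-y)$, extended continuously to $x=0$, is a reference loop for $V=|x|^2$.

Let $F$ be the closed loop of the candidate. Join it linearly to $cF/|F|$. By Hopf's degree theorem, $F/|F|$ is homotopic to $-z/|z|$ through unit vector fields on the punctured ball. Multiply this homotopy by $c$. Finally, join $-cz/|z|$ linearly to $F_0$; both have negative inner product with $z$. All three homotopies consist of relaxed loops with no zero off the origin.

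\emph{ii)} We reduce to i) by treating the position along a fixed family of trajectories as an input. For a diffeomorphism $\Phi$, write $\Phi^*f_i=(D\Phi)^{-1}\,f_i\circ\Phi$.

Suppose brackets of length at most $k_0$ span $\R^m$ at the origin. For every $\epsilon>0$, the vectors
\[
\bigl(e^{t_{k-1}f_{i_{k-1}}}\circ\dots\circ e^{t_1f_{i_1}}\bigr)^*f_{i_k}(0),
\qquad k\le k_0,\quad i_j\ge1,\quad |t_j|<\epsilon,
\]
span $\R^m$. Indeed, a linear form annihilating them also annihilates their mixed derivatives at $t=0$, which are the iterated brackets.

Define an input $\bar u(t)$, zero for $t\le0$, as follows. On $[2^{-j-1},2^{-j}]$, run through $m$ such sequences of flows that give a basis. Use a smooth pulse for each flow, and retrace each sequence before starting the next. The number of pulses per interval is bounded. So $\bar u$ is smooth at $t=0$ if the times $\epsilon=\epsilon_j$ decrease fast enough. Let $\Phi_t$ be the flow of $\sum_i\bar u_i(t)f_i$ from time $0$. For every $\epsilon>0$, the vectors $\Phi_t^*f_i(0)$ with $|t|<\epsilon$ and $i\ge1$ span $\R^m$. Therefore the auxiliary system
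\begin{equation}\label{eq:aux}
\dot\xi=\Phi_t^*\Bigl(a^2f_0+\sum_iu_if_i\Bigr)(\xi),\qquad\text{with inputs }(u,a,t),
\end{equation}
is first-order controllable.

Let $(u,v)$ be the punctured candidate and $F$ its closed loop. Choose a continuous $a(z)$, positive for $z\neq0$, such that $a$, $a^2u$ and $a^2v$ tend to $0$ with $z$. The inputs $(a^2u,a,0)$ with $\dot y=a^2v$ give the closed loop $a^2F$, so they form a candidate for \eqref{eq:aux}. By i) and (F1), system \eqref{eq:aux} has a stabilizer of order $q\le\min(p+1,m+4)$ with a smooth strict Lyapunov function $U(z)$, where now $z=(\xi,y)$.

Let $t^*(z)$ be the $t$-input of this stabilizer. The Lyapunov inequality is strict, so we may assume that $t^*$ is smooth for $z\ne0$. Choose $\varrho(z)>2|t^*(z)|$, smooth for $z\ne0$ and tending to $0$ with $z$. Let $\lambda:\R\to[0,1]$ be smooth, equal to $1$ on $[-1,1]$, zero outside $[-2,2]$, and with $|\lambda'|\le2$. Put
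\[
\tilde U(z,t)=U(z)+\tfrac12\bigl(t-\lambda(t/\varrho(z))\,t^*(z)\bigr)^2,\qquad \tilde U(0,t)=\tfrac12t^2 .
\]
This function is continuous, positive definite, and smooth off the origin. The expression being squared has positive $t$-derivative and vanishes at $t=t^*(z)$. Hence $\partial_t\tilde U=0$ only when $t=t^*(z)$, and there $d\tilde U=dU$.

Now extend the original system by the $q+1$ integrator states $(y,t)$, and use the coordinate $\xi=\Phi_t^{-1}(x)$. Then
\[
\dot\xi=\Phi_t^*\Bigl(f_0+\sum_i\bigl(u_i-\dot t\,\bar u_i(t)\bigr)f_i\Bigr)(\xi).
\]
Where $\partial_t\tilde U\ne0$, take $u=\dot t\,\bar u(t)$ and $\dot t$ large of the appropriate sign. This makes $\tilde U$ decrease. Where $t=t^*(z)$ and $z\ne0$, take $\dot t=0$ and use the values $(u,a,v)$ of the auxiliary stabilizer. After perturbing $a$ we may assume $a\ne0$, and then $(u,v)/a^2$ makes $\tilde U$ decrease.

Finally, a continuous positive definite function that is smooth off the origin becomes smooth after composition with a suitable $\Gamma$ having $\Gamma(0)=0$ and $\Gamma'>0$ on $(0,\infty)$ \cite[Lemma~4.3]{LSW}. So $\Gamma\circ\tilde U$ is a certificate of order $q+1$.
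\end{proof}

Together with (F1)--(F3), Theorem~\ref{thm:upper} determines the least order for each individual system in these classes. In case i) it is within one of the least order of a candidate. In case ii) it is within two of the least order of a punctured candidate.

\begin{remark}
The extra state in i) cannot be dropped. Let $m=n=2$, and let $b_0,\dots,b_4\ge0$ be smooth functions of $u$ that are positive exactly on five disjoint open sectors. Put $f=b_0x+(b_1-b_2,\,b_3-b_4)$. This system is first-order controllable. For $u^0$ in the sector of $b_0$, the feedback $u=|x|u^0$ is a candidate of order $0$. A static stabilizer would have to stay in one sector, because the punctured disc is connected. Its closed loop would be a positive multiple of $x$ or of a constant vector, and neither is asymptotically stable.
\end{remark}

\section{Hard instances}\label{sec:hard}

\subsection{Construction}

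All our examples come from one polynomial. Its zero set contains a space on which a certain map to a sphere exists only after $P$ suspensions.

\begin{proposition}\label{prop:phi}
Let $P=2^k-1$ with $k\ge2$, and let $\ell\ge2P+8$. There are a constant $c\in(0,1]$ and a homogeneous polynomial $\phi(x,w)\ge0$ on $\R^\ell\times\R^3$, of even degree $D>0$ and with $\phi(0,w)=0$, such that the following hold. Write $\omega=(w,y)\in\R^3\times\R^p$, and for a map $H(x,\omega)\in\R^{3+p}$ put $F_H=(-\phi(x,w)x,\,H(x,\omega))$.
\begin{enumerate}
\item[i)] If $H$ is continuous on a punctured neighbourhood of the origin, $F_H$ has no zero there, and $\ind F_H$ is odd, then $p\ge P$.
\item[ii)] For $p=P$ there is a globally Lipschitz $H$, positively homogeneous of degree one, with
\begin{equation}\label{eq:inward}
\langle H(x,\omega),\omega\rangle\le-\tfrac12|\omega|^2\qquad\text{whenever }|x|\le c|\omega|.
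\end{equation}
For fixed $x\ne0$, no solution of $\dot\omega=H(x,\omega)$ stays in $\{\phi=0\}$ for all $t\ge0$. The field $F_H$ vanishes only at the origin and has index $(-1)^{\ell+3+P}$.
\item[iii)] $\phi(x,w)>0$ whenever $0<|x|\le c|w|$ and $|x_\ell|\le|x_1|$.
\end{enumerate}
\end{proposition}
\begin{proof}
The space is the two-point part of the configuration space model of $\Omega^PS^{P+2}$. An iterated Steenrod square shows that it retracts onto its bottom sphere after $P$ suspensions and not earlier. The details are in Appendix~\ref{app:phi}.
\end{proof}

\subsection{Lower bounds}

Let $h(t)=(t^{D+3},t^{D+5},\dots,t^{D+2\ell+1})\in\R^\ell$. We consider two polynomial systems with input $u\in\R^3$:
\begin{align}
\dot x&=-\phi(x,w)\,x+u_2\,h(w_1),\qquad \dot w=u, \label{eq:affine}\\
\dot x&=-\phi\bigl(x-h(u_1),u\bigr)\,\bigl(x-h(u_1)\bigr). \label{eq:first}
\end{align}
The first has $\ell+3$ states and the second has $\ell$.

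\begin{theorem}\label{thm:lower}
Let $P=2^k-1\ge3$ and $\ell\ge2P+8$.
\begin{enumerate}
\item[i)] System \eqref{eq:affine} is bracket-generating and has a Lipschitz stabilizer of order $P$. It has no certificate, and hence no stabilizer, of smaller order.
\item[ii)] System \eqref{eq:first} is first-order controllable. It has a stabilizer of order at most $P+4$ and none of order less than $P$.
\item[iii)] Every integer $p\ge0$ is the least order of a stabilizer of some polynomial bracket-generating system.
\end{enumerate}
\end{theorem}
\begin{proof}
\emph{i)} Bracketing $\partial_{w_1}$ repeatedly with the second input field gives the vectors $(h^{(j)}(w_1),0)$, $j\ge1$. These span $\R^\ell\times\{0\}$, so the system is bracket-generating.

A certificate of order $p$ gives a punctured candidate $H=(u,v)$. Its closed loop is $F_H+(u_2h(w_1),0)$. Scaling the last term to zero creates no zeros, because $H=0$ forces $u_2=0$. Thus $\ind F_H=\pm1$, and Proposition~\ref{prop:phi}\,i) gives $p\ge P$.

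For the stabilizer, set $(u,\dot y)=H(x,\omega)$ with $H$ from Proposition~\ref{prop:phi}\,ii). Then
\[
\dot x=-\phi(x,w)x+O(|(x,\omega)|^{D+4})=O(|(x,\omega)|^{D+1}).
\]
By \eqref{eq:inward}, the cone $\{c|\omega|\le|x|\}$ is forward invariant near the origin. Outside the cone, $\max(|x|,c|\omega|)=c|\omega|$ decays exponentially. It remains to treat solutions in the cone.

Call a solution of $\dot\omega=H(x,\omega)$ with constant $x$ \emph{frozen}. By Proposition~\ref{prop:phi}\,ii) and compactness, there are $T,\gamma>0$ such that $\int_0^T\phi\,dt\ge2\gamma$ along every frozen solution with $|x|=1$ and $c|\omega(0)|\le1$. Take a closed-loop solution that starts in the cone with $|x(0)|=r$, and divide it by $r$. Since $H$ is homogeneous and Lipschitz, the result is within $O(r^D)$ of a frozen solution on $[0,T]$, uniformly in the initial point. Also $\frac{d}{dt}\log|x|=-\phi(x,w)+O(r^{D+3})$ there. For small $r$ we obtain
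\[
|x(t)|\le2r\ \text{ on }[0,T],\qquad |x(T)|\le r\exp(-\gamma r^D).
\]
Iterating this estimate proves stability and convergence.

\emph{ii)} For small $t\ne0$, the velocity at $x=0$ under the input $(t,0,0)$ is a positive multiple of $h(t)$, by Proposition~\ref{prop:phi}\,iii). A nonzero linear form applied to $h(t)$ is a nonzero odd polynomial, so it takes both signs near $t=0$. By separation, the system is first-order controllable.

Let $S(x,\omega)=(x-h(w_1),\omega)$, an orientation-preserving diffeomorphism. The controller with hidden state $\omega\in\R^{3+P}$, input $u=w$ and $\dot\omega=H(S(x,\omega))$ has closed loop $F_H\circ S$. It is therefore a candidate, and Theorem~\ref{thm:upper} gives a stabilizer of order at most $P+4$.

Conversely, let $(u,v)$ be a stabilizer of order $p$. Let $f$ be the right side of \eqref{eq:first}, and put
\[
\tilde F(x,w,y)=\bigl(f(x,w),\ u(x,y)-w,\ v(x,y)\bigr).
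\]
First move the argument $w$ of $f$ linearly to $u(x,y)$. Then move the middle component linearly to $-w$. Neither homotopy has a zero off the origin, so $\ind\tilde F=\pm1$. The field $\tilde F\circ S^{-1}$ has the form $F_{H'}$ for a continuous $H'$. Hence $p\ge P$.

\emph{iii)} Take $P\ge p$ and add $P-p$ integrators, each with its own input, to \eqref{eq:affine}. A controller of order $j$ for the enlarged system is the same as a controller of order $j+P-p$ for \eqref{eq:affine}.
\end{proof}

\begin{corollary}\label{cor:linear}
Let $M_1(m)$ be the supremum of the least order of a stabilizer, over first-order controllable systems with $m$ states that have one. Let $M_2(m)$ be the supremum of the least order of a certificate, over bracket-generating systems with $m$ states that have one. For $m\ge17$,
\[
\frac{m-13}{4}<M_1(m)\le m+4,\qquad \frac{m-13}{4}<M_2(m)\le m+5 .
\]
Both are at least $(m-11)/2$ when $m=2^{k+1}+9$ with $k\ge2$.
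\end{corollary}
\begin{proof}
The upper bounds follow from Theorem~\ref{thm:upper} and (F1)--(F3). For the lower bounds, let $P=2^k-1$ be largest with $2P+11\le m$. Maximality gives $4P+13>m$. Apply Theorem~\ref{thm:lower} with $\ell=m$ for $M_1$ and $\ell=m-3$ for $M_2$.
\end{proof}

\subsection{Zero risk with unavoidable spurious equilibria}

The same obstruction can sit far from an exponentially stable origin. Call a globally defined controller \emph{confined} if, for some $R>0$, it satisfies $\langle v(x,y),y\rangle<0$ for all $x$ and all $|y|=R$. Static controllers are confined. So are recurrent networks in which $\dot y+y$ is bounded.

\begin{corollary}\label{cor:risk}
Let $P$ and $\phi$ be as in Proposition~\ref{prop:phi}, and consider
\[
\dot x=-\bigl(\phi(x,u)+(1-|x|^2)^2\bigr)x .
\]
The function $V=|x|^2$ satisfies $\dot V\le0$ for every input, so every controller has zero risk. Every confined controller of order less than $P$ has an equilibrium with $|x|=1$. Some confined controller of order $P+3$ is globally asymptotically stabilizing.
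\end{corollary}
\begin{proof}
Let $(u,v)$ be confined of order $p$, and rescale $y$ so that $R=1$. For $x\ne0$, let $\hat x=x/|x|$ and let $\bar y$ be the point of the closed unit ball nearest to $y/|x|$. Define
\[
H'(x,w,y)=\bigl(|x|\,u(\hat x,\bar y)-w,\ \ |x|\,(v(\hat x,\bar y)+\bar y)-y\bigr),\qquad H'(0,\omega)=-\omega .
\]
This map is continuous. If $|y|>|x|>0$, its second component has negative inner product with $\bar y$. So a zero of $F_{H'}$ with $x\ne0$ satisfies $v(\hat x,\bar y)=0$ and $\phi(\hat x,u(\hat x,\bar y))=0$, which makes $(\hat x,\bar y)$ an equilibrium. If there is no such equilibrium, then $F_{H'}$ vanishes only at the origin, with index $\pm1$ by \eqref{eq:index} below. Hence $p\ge P$.

For the last claim, take $u=w$ and $\dot\omega=H(x/\max(1,|x|),\omega)$, with $H$ from Proposition~\ref{prop:phi}\,ii). By \eqref{eq:inward}, this controller is confined and $\max(|x|,c|\omega|)$ is nonincreasing. On the limit set of a solution, $|x|$ is constant, so it equals $0$ or $1$. The value $1$ would give a frozen solution inside $\{\phi=0\}$, which is excluded. So $x\to0$, and then $\omega\to0$ by \eqref{eq:inward}.
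\end{proof}

Here $V$ is the PolarNet whose invertible map is the identity. The combination of zero risk and spurious equilibria described in \cite{PolarNet} can therefore be forced by the architecture of the controller alone.

\section{Limitations and future directions}

We do not prove an upper bound for arbitrary systems. Outside the two classes, Theorems~\ref{thm:one} and~\ref{thm:compress} apply only when an admissible controller exists. It remains open whether every dynamically stabilizable system with $m$ states has a stabilizer of order $O(m)$. The best constant in Corollary~\ref{cor:linear} is also open.

For bracket-generating systems the upper bound concerns certificates, whose feedback may be unbounded near the origin. Our certificates can have degenerate minima, so we do not claim that they have the PolarNet form. The constructed controllers switch rapidly, and we give no bound on network width or training time. The hard instances are not generic, since their equilibrium sets are unusually large.

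\section{Related works}

Sontag and Sussmann \cite{SS} showed that controllability does not imply continuous static stabilizability. Brockett \cite{Brockett} and Coron \cite{Coron90} derived necessary conditions from the index. Coron's formulation through stable homotopy groups already reflects the idea that integrators act as suspensions; see \cite[Ch.~11]{CoronBook}. Later work extends these conditions to compact sets \cite{KK,Kvalheim}, to \v Cech cohomology \cite{CJ} and to fibre bundles \cite{JSJ}. Coron and Praly \cite{CP} separated dynamic from static stabilization, and Belabbas and Ko \cite{BK} study global obstructions for dynamic feedback. Our contribution is the count of hidden states.

Several ingredients are classical. The link between control Lyapunov functions and relaxed feedback is due to Artstein \cite{Artstein}. The ordered patches of constant inputs in Lemma~\ref{lem:walls} follow the idea of Ancona and Bressan \cite{AB}. Passing from a homotopy to a true solution is in the spirit of Gromov's h-principle \cite{Gromov}, and Theorem~\ref{thm:compress} is a Pontryagin--Thom and general position argument. The proof of Theorem~\ref{thm:upper}\,ii) combines nonsingular inputs, as in Coron's return method \cite{Coron92}, with backstepping. Appendix~\ref{app:phi} uses theorems of May, Segal and Snaith \cite{May,Segal,Snaith}. Propagating information upward from the bottom cell of a loop space by cohomology operations is a standard technique \cite{CPS}.

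On the learning side, Zhong et al.\ \cite{PolarNet} and Jongeneel \cite{Jongeneel} study which Lyapunov functions invertible networks can represent on a given state space. Our results concern how large that space must be.

\section{Conclusion}

No fixed number of hidden states suffices for continuous time-invariant stabilization, even for polynomial bracket-generating systems with three inputs. For local stabilizers of first-order controllable systems, and for local certificates of bracket-generating systems, the worst-case number grows linearly with the dimension. In these two classes it exceeds by at most two the number needed to obtain a closed loop with no spurious equilibria and the correct index.

\appendix

\section{Proof of Lemma~\ref{lem:walls}}\label{app:walls}

\subsection{Lenses}

For $\zeta\in C$ and $\rho>0$, put
\[
\theta^\pm(\zeta')=\alpha_\zeta(\zeta'-\zeta)\pm\bigl(\rho^2-|\zeta'-\zeta|^2\bigr).
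\]
The differentials $d\theta^\pm$ do not depend on $\rho$, and they equal $\alpha_\zeta$ at $\zeta$. Choose $\rho$ so small that $3\rho\le\min(1,\frac12\operatorname{dist}(\zeta,\partial\Omega))$ and that the closed ball $\Delta$ of radius $3\rho$ about $\zeta$ has three properties:
\begin{itemize}
\item $\Delta\subset O_\zeta$;
\item $|u_\zeta-u_0|<b$ on $\Delta$;
\item for some $\gamma>0$, $d\theta^\pm(X(\zeta',u))\ge\gamma$ whenever $\zeta'\in\Delta$ and $|u-u_0(\zeta')|\le b(\zeta')$.
\end{itemize}
The lens $\{\theta^-<0<\theta^+\}$ is an open neighbourhood of $\zeta$.

Write $C$ as a union of compact sets that is locally finite in $\Omega$. Cover each by finitely many lenses centred in it, and index the lenses by $j\ge1$. The bound on the radii makes the family $(\Delta_j)$ locally finite in $\Omega$.

Let $0<\delta_j<\rho_j^2$, to be fixed below. The enlarged lens $\Lambda_j=\{\theta_j^+\ge-\delta_j,\ \theta_j^-\le\delta_j\}$ lies within distance $2\rho_j$ of its centre $\zeta_j$. Let $W_j$ be the compact subset of $\Lambda_j$ where $|\theta_j^+|\le\delta_j$ or $|\theta_j^-|\le\delta_j$, and put $W=\bigcup_jW_j$.

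\subsection{The input}

Let $\lambda:\R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,-1]$ and to $1$ on $[1,\infty)$. Define
\[
\lambda_j=\lambda(\theta_j^+/\delta_j)\,\lambda(-\theta_j^-/\delta_j),\qquad
u^{(0)}=u_0,\qquad u^{(j)}=(1-\lambda_j)u^{(j-1)}+\lambda_ju_{\zeta_j}.
\]
The sequence is locally eventually constant. Its limit $u^*$ satisfies $|u^*-u_0|<b$ by convexity, and it is locally Lipschitz if $u_0$ is.

Outside $W$, each $\lambda_j$ is locally equal to $1$ on $\Lambda_j$ and to $0$ elsewhere. So near a point outside $W$ we have $u^*\equiv u_{\zeta_j}$, where $j$ is the last index for which $\Lambda_j$ contains the point. If there is no such index, the point lies outside $C$ and $u^*=u_0$ there. This proves ii).

\subsection{The corrector}

Let $\varrho_j\ge0$ be smooth, supported in $\Delta_j$, and equal to $1$ within distance $2\rho_j$ of $\zeta_j$. Put $E=\sum_jE_j$, where
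\[
E_j=-M_j\,\delta_j\,\varrho_j\,\bigl(\tanh(\theta_j^+/\delta_j)+\tanh(\theta_j^-/\delta_j)\bigr).
\]
The derivative $\dot E_j$ has two parts. Differentiating the hyperbolic tangents gives a term that is nonpositive everywhere and at most $-M_j\gamma_j/\cosh^2(1)$ on $W_j$. Choose $M_j$ so that this bound is below $-\max_{\Delta_j}(\varepsilon+1/\varepsilon)$.

Differentiating $\varrho_j$ gives a term of size $O(\delta_j)$, uniformly over inputs within $b$ of $u_0$. Choose $\delta_j$ so that this term and $E_j$ are both smaller than $2^{-j}\min_{\Delta_j}\varepsilon$ in absolute value. Summing over $j$ proves iii). Property i) holds because every modification takes place in some $\Delta_j\subset O_{\zeta_j}$. \qed

\section{Proof of Theorem~\ref{thm:compress}}\label{app:compress}

Let $q=m+3$ and suppose the order is $p>q$. Reparametrize the homotopy so that it equals $F_0$ for $s\le1/3$ and $F_1$ for $s\ge2/3$. Shrink $B$ so that the homotopy is defined on a larger open ball $B^+$. Put $M=(B^+\setminus\{0\})\times(0,1)$.

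\subsection{General position}

Choose a smooth $\tilde v:M\to\R^p$ that equals $-y$ for $s\le1/4$ and satisfies $|\tilde v-v_s|<|F_s|$. Then $g_s\ne0$ on $\Sigma=\tilde v^{-1}(0)$. We may arrange the following.
\begin{enumerate}
\item[(a)] $0$ is a regular value of $\tilde v$, so $\dim\Sigma=m+1$.
\item[(b)] The tuples $(x,s,y,\hat y)$ with $y\ne\hat y$ and $\tilde v(x,y,s)=\tilde v(x,\hat y,s)=0$ form a manifold of dimension $m+1$.
\item[(c)] The tuples $(x,s,y,k)$ with $|k|=1$, $\tilde v=0$ and $(\partial_y\tilde v)k=0$ form a manifold of dimension $m$.
\end{enumerate}
To do so, add $\epsilon(z,s)(a+Ay)$ to $\tilde v$, where $\epsilon$ is smooth, small, and positive exactly for $s>1/4$. In that region, each of the three systems of equations is a submersion in the parameters $(a,A)\in\R^p\times\R^{p\times p}$. By Sard's theorem, almost every small $(a,A)$ works. For $s\le1/4$ we have $\tilde v=-y$, so (a) holds and the sets in (b) and (c) are empty.

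Consider the vectors $y-\hat y$ in (b), the vectors $k$ in (c), and the nonzero $y$-components of points of $\Sigma$. They are parametrized by manifolds of dimension less than $q$. So almost every linear map $\Pi:\R^p\to\R^q$ is surjective and annihilates none of them. Then $J(x,y,s)=(x,\Pi y,s)$ is an injective immersion of $\Sigma$ into $(\R^{m+q}\setminus\{0\})\times(0,1)$. We write $z'=(x,y')$ for points of $\R^{m+q}$.

Let $I=[1/8,7/8]$. The set $\bar\Sigma=(\Sigma\cap(B\times I))\cup(\{0\}\times I)$ is compact and $J$ is injective on it, so $J|_{\bar\Sigma}$ is a homeomorphism onto its image. Choose an open ball $B'\subset\R^{m+q}$ about $0$ such that $B'\times I$ misses $J(\Sigma\cap(\partial B\times I))$. Put
\[
M'=(B'\setminus\{0\})\times\operatorname{int}I,\qquad \Sigma'=J(\bar\Sigma)\cap M' .
\]
Then $\Sigma'$ is a properly embedded submanifold of $M'$. For $s\le1/4$ it equals $\{y'=0\}$.

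\subsection{Rebuilding the hidden dynamics}

The differential of $\tilde v$ identifies the normal bundle of $\Sigma'$ with $\R^p/(\partial_y\tilde v)(\ker\Pi)$. The restriction of $\partial_y\tilde v$ to $\ker\Pi$ maps $\Sigma'$ to the space of injective linear maps $\R^{p-q}\to\R^p$. This map is constant for $s\le1/4$. Its target is $(q-1)$-connected and $\dim\Sigma'<q$, so it is null-homotopic relative to $\{s\le1/5\}$. Hence the normal bundle has a trivialization that equals $-dy'$ for $s\le1/5$.

Let $T$ be a thin closed tubular neighbourhood of $\Sigma'$, and let $M_0=M'\cap\{s\le1/6\}$. The trivialization on $T$ and the map $-y'$ on $M_0$ together define $v':T\cup M_0\to\R^q$, with zero set $\Sigma'$. By excision, the obstructions to extending $v'$ over $M'$ without new zeros lie in the groups
\[
H^{i+1}\bigl(M',T\cup M_0;\pi_i(S^{q-1})\bigr)\cong H^{i}\bigl(\Sigma',\Sigma'\cap M_0;\pi_i(S^{q-1})\bigr).
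\]
The isomorphism comes from the exact sequence of the triple, because $M'$ deformation retracts onto $M_0$. For $i\le m+1$ the coefficient group is zero. For $i>m+1$ the cohomology vanishes by dimension. So the extension exists. Multiplying it by $\min(1,|z'|/|v'|)$ makes it extend continuously by $0$ at $z'=0$, and changes nothing on $M_0$.

\subsection{Transferring the inputs}

By Tietze's theorem, the $y$-component of $J^{-1}:J(\bar\Sigma)\to\bar\Sigma$ extends to a continuous $Y:\R^{m+q}\times I\to\R^p$. It vanishes on $\{0\}\times I$. So on a small closed ball we can define
\[
F'_s(z')=\bigl(g_s(x,Y(z',s)),\ v'(z',s)\bigr),\qquad s\in[1/6,3/4].
\]
These are relaxed loops with budget $\max_s\beta(x,Y(z',s))$. If $z'\ne0$ and $v'=0$, then $(z',s)\in\Sigma'$. In that case $(x,Y,s)\in\Sigma$, so the first component of $F'_s$ is nonzero. The field $F'_{1/6}=(g_0(x),-y')$ is a reference loop. The field $F'_{3/4}$ is the closed loop of a controller with input $u(x,Y(z',3/4))$. This controller is admissible and has order $q$. \qed

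\section{Proof of Proposition~\ref{prop:phi}}\label{app:phi}

\subsection{A sphere that splits off after exactly $P$ suspensions}

Fix a base point $o\in S^2$. For $p\ge1$, let $Z_p$ be the quotient of $S^{p-1}\times S^2\times S^2$ by
\[
(e,a,b)\sim(-e,b,a),\qquad (e,a,o)\sim(e',a,o).
\]
It has dimension $p+3$ and contains $S^2$ as the set of classes $[e,a,o]$. The quotient $Z_p/S^2$ is the Thom space of $\R^2\oplus\mathcal L\oplus\mathcal L$ over $\R P^{p-1}$, where $\mathcal L$ is the tautological line bundle. This bundle is orientable. So $H^2(Z_p;\Z)$ is generated by a class $\iota_p$ restricting to a generator on $S^2$, and $H^4(Z_p;\Z)\cong\Z$ is generated by the Thom class $\tau_p$.

Pull back along $(a,b)\mapsto[e,a,b]$ for a fixed $e$. Then $\iota_p$ becomes the sum of the two generators of $H^2(S^2\times S^2)$, and $\tau_p$ becomes their product. Hence
\begin{equation}\label{eq:square}
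\iota_p^2=2\tau_p .
\end{equation}

We use the following published facts. The loop space $\Omega^pS^{p+2}$ is weakly equivalent to the space of finite configurations in $\R^p$ with labels in $S^2$, in which points labelled $o$ are deleted \cite{May,Segal}. Filter that space by the number of points. The second stage is homotopy equivalent to $Z_p$, and the $j$-th quotient is the Thom space of a bundle of rank $2j$. The filtration splits in the stable homotopy category \cite{Snaith}. Consequently there is a map $\gamma_p:Z_p\to\Omega^pS^{p+2}$ such that:
\begin{itemize}
\item its restriction to $S^2$ is homotopic to the adjoint of the identity of $S^{p+2}$;
\item it induces isomorphisms on integral cohomology in degrees at most $4$;
\item it has a stable left inverse $\rho:\Sigma^\infty\Omega^pS^{p+2}\to\Sigma^\infty Z_p$.
\end{itemize}
Below, $*$ denotes the join. Thus $Z*S^{p-1}$ is the $p$-fold suspension of $Z$, with $S^{-1}=\emptyset$.

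\begin{lemma}\label{lem:susp}
Let $P=2^k-1\ge3$. There is a retraction $Z_P*S^{P-1}\to S^2*S^{P-1}$. For $p<P$, no map $Z_P*S^{p-1}\to S^{p+2}$ has odd degree on $S^2*S^{p-1}$.
\end{lemma}
\begin{proof}
The adjoint of $\gamma_P$ has degree one on $S^2*S^{P-1}=S^{P+2}$. By the homotopy extension property it is homotopic to a retraction.

Suppose a map of odd degree $d$ exists for some $p<P$. After suspending it we may assume $p=P-1$. Let $g:Z_P\to\Omega^pS^{p+2}$ be its adjoint. Put $\iota=\rho^*\iota_p$ and $\tau=\rho^*\tau_p$, so that $\gamma_p^*\iota=\iota_p$ and $\gamma_p^*\tau=\tau_p$. Since $\gamma_p^*$ is injective in degree $4$, equation \eqref{eq:square} gives $\iota^2=2\tau$. We have $g^*\iota=\pm d\,\iota_P$, so $2g^*\tau=2d^2\tau_P$. As $H^4(Z_P;\Z)$ has no torsion, $g^*\tau\equiv\tau_P$ modulo $2$.

Now work with coefficients in $\Z/2$. Consider the stable operation
\[
\Theta=\Sq^{2^{k-1}}\cdots\Sq^4\Sq^2,
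\]
which has degree $P-1$. The class $\Theta\tau_p$ has degree $P+3>\dim Z_p$, so it vanishes. Therefore
\[
\Theta\tau_P=g^*\Theta\tau=g^*\rho^*\Theta\tau_p=0 .
\]
On the other hand, let $t$ generate $H^1(\R P^{P-1};\Z/2)$. The bundle $\R^2\oplus\mathcal L\oplus\mathcal L$ has total Stiefel--Whitney class $(1+t)^2$. So in its Thom space, $\Sq(t^j\tau_P)=t^j(1+t)^{j+2}\tau_P$. Taking $j=2^i-2$ gives
\[
\Sq^{2^i}\bigl(t^{2^i-2}\tau_P\bigr)=t^{2^{i+1}-2}\tau_P .
\]
Hence $\Theta\tau_P=t^{P-1}\tau_P\ne0$ in the Thom space. In degrees at least $4$ the Thom space has the same cohomology as $Z_P$, so this is a contradiction.
\end{proof}

\subsection{The polynomial}

Write $x=(x',x_\ell)$. The quotient of $S^{P-1}\times S^2\times S^2$ by $(e,a,b)\sim(-e,b,a)$ is a closed manifold of dimension $P+3$. By Whitney's theorem it has an embedding $\jmath$ into $\R^{2P+6}\subset\R^{\ell-2}$. Send $(e,a,b)$ to the unit vector in the direction of
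\[
(x',w)=\Bigl(|a-o|\,|b-o|\,\bigl(1,\jmath(e,a,b)\bigr),\ \ a+b-o\Bigr)\in\R^{\ell-1}\times\R^3 .
\]
If $b=o$ this is $(0,a)$, and if $a=o$ it is $(0,b)$. Otherwise $x_1>0$, and $x'/x_1$ determines $\jmath(e,a,b)$. So the map embeds $Z_P$ in the unit sphere, with $S^2$ going identically to $\{x'=0\}$. Call the image $Z$. Then $Z\cap(-Z)=S^2$.

Realize joins with $S^{P-1}$ inside the unit sphere of $\R^{\ell-1}\times\R^3\times\R^P$. Extend the retraction of Lemma~\ref{lem:susp} to $(Z\cup-Z)*S^{P-1}$ as an odd map. By Tietze's theorem and smoothing, there is a smooth map $R$ from the whole unit sphere to $\R^{3+P}$ that is within $1/4$ of this retraction. By compactness, $R$ has no zero on $\mathcal N*S^{P-1}$ for some open neighbourhood $\mathcal N=-\mathcal N$ of $Z\cup-Z$ in the unit sphere of $\R^{\ell-1}\times\R^3$. Extend $R$ to be positively homogeneous of degree one, and put
\[
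H_0(x,\omega)=-R(x',\omega).
\]
This map is globally Lipschitz, and $\langle H_0(0,\omega),\omega\rangle\le-\frac34|\omega|^2$.

By the Weierstrass theorem, there is an even polynomial $\psi(x',w)$ that is positive on $Z\cup-Z$ and negative on the part of the unit sphere outside $\mathcal N$. Multiplying its terms by powers of $|x'|^2+|w|^2$ makes it homogeneous of some degree $2d\ge2$. Define
\[
\phi(x,w)=\bigl(x_\ell^{2d+2}-|x'|^2\psi(x',w)\bigr)^2 .
\]
Its zero set has three properties.
\begin{enumerate}
\item[(Z1)] It contains the image of $\Lambda:Z\to\R^{\ell+3}\setminus\{0\}$, given by $\Lambda(x',w)=\bigl(x',(|x'|^2\psi)^{1/(2d+2)},w\bigr)$. On $S^2$ the map $\Lambda$ is the inclusion $w\mapsto(0,w)$.
\item[(Z2)] If $\phi(x,w)=0$ and $(x,\omega)\ne0$, then $H_0(x,\omega)\ne0$. Indeed, either $x=0$, or $x'\ne0$ and $\psi(x',w)\ge0$. In the second case the direction of $(x',w)$ lies in $\mathcal N$.
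\item[(Z3)] For $x\ne0$, the set $\{w:\phi(x,w)=0\}$ is bounded. It is empty if $x'=0$. Otherwise $\psi(x',w)\to\infty$ as $|w|\to\infty$, because $\psi>0$ on $S^2$.
\end{enumerate}

Choose $c\in(0,1]$ so small that $\langle H_0,\omega\rangle\le-\frac23|\omega|^2$ whenever $|x|\le c|\omega|$, and $\psi(x',w)>|x'|^{2d}$ whenever $0<|x|\le c|w|$. If also $|x_\ell|\le|x_1|$, the second inequality gives $x_\ell^{2d+2}<|x'|^2\psi$. This proves iii).

\subsection{The obstruction}

Suppose $H$ is continuous near the origin and $F_H$ has no zero off the origin. Deform $\phi$ linearly to the constant $1$, and then deform $H(x,\omega)$ to $H(0,\omega)$. Neither step creates a zero. Hence
\begin{equation}\label{eq:index}
\ind F_H=(-1)^\ell\,\ind H(0,\cdot).
\end{equation}

Now let $H$ be as in i). Multiplying it by $|(x,\omega)|/(1+|H|)$ makes it continuous at the origin and preserves the zeros and the index of $F_H$. By \eqref{eq:index}, $H(0,\cdot)$ has odd index. Moreover $H$ has no zero at nonzero points where $\phi=0$. By (Z1), for small $\epsilon>0$ the formula
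\[
(\zeta,y,s)\longmapsto H\bigl(\epsilon\cos s\,\Lambda(\zeta),\ \epsilon\sin s\,y\bigr),\qquad \zeta\in Z,\quad y\in S^{p-1},\quad s\in[0,\pi/2],
\]
defines a map $Z*S^{p-1}\to\R^{3+p}\setminus\{0\}$. For $p=0$ we simply use $\zeta\mapsto H(\epsilon\Lambda(\zeta))$. After normalization, this map has odd degree on $S^2*S^{p-1}$. Lemma~\ref{lem:susp} gives $p\ge P$, which proves i).

\subsection{The controller}

Let $p=P$, and consider the compact set
\[
C=\{(x,\omega):|x|=1,\ \phi(x,w)=0,\ c|\omega|\le1\}.
\]
By (Z2), there is a constant $b\in(0,1/6]$ with $b<|H_0|$ on $C$. Apply Lemma~\ref{lem:walls} on $\Omega=\R^\ell\times\R^{3+P}$ with
\[
X(\zeta,u)=(0,u),\qquad u_0=H_0,\qquad \alpha_\zeta=\langle H_0(\zeta),d\omega\rangle,\qquad\varepsilon=1 .
\]
Take for $O_\zeta$ the unit ball about $\zeta$, and for $u_\zeta$ a vector at distance less than $b$ from $H_0(\zeta)$ whose $w$-component is nonzero. With the resulting $u^*$, define
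\[
H(x,\omega)=|x|\,u^*\bigl(x/|x|,\ \omega/|x|\bigr),\qquad H(0,\omega)=H_0(0,\omega).
\]
This map is positively homogeneous of degree one and equals $H_0$ when $|\omega|/|x|$ is large. So it is globally Lipschitz. Since $|H-H_0|\le|x|/6$, it satisfies \eqref{eq:inward}.

Suppose a frozen solution with $x\ne0$ stays in $\{\phi=0\}$. By homogeneity we may take $|x|=1$. By \eqref{eq:inward}, the solution eventually enters $C$ and remains there. It cannot remain in $W$, since $|E|<1$ and $\dot E<-1$ on $W$. So on some time interval its velocity is one of the constants $u_\zeta$, and $w$ traces a nondegenerate straight segment. The polynomial $\phi(x,\cdot)$ then vanishes on a whole line, contradicting (Z3).

In particular, $F_H$ has no zero with $x\ne0$. By \eqref{eq:inward}, the field $H(0,\cdot)$ vanishes only at $\omega=0$ and is linearly homotopic to $-\omega$ without other zeros. Equation \eqref{eq:index} then gives $\ind F_H=(-1)^{\ell+3+P}$. This proves ii). \qed

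\end{document}
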